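# Global Consistency of Finsler Flow Matching Geodesics: A Sharp Threshold for the Randers Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finsler Flow Matching turns the local moments of a Markov transition graph into a Randers metric with regularization parameter $\lambda_N$. Canova and Fleck proved that its minimizers converge to the Freidlin–Wentzell minimizer within a fixed compact family of curves of bounded speed. We determine when that family can be replaced by all curves. Let $\delta_N$ bound the error of the estimated drift. For $C^2$ coefficients in dimension $d$, unrestricted costs and geodesics are consistent for every model if and only if $d\le3$ or $\delta_N=o(\lambda_N)$. For $d\ge6$ the condition remains necessary for $C^\infty$ drifts with constant isotropic noise, even when the true minimizer is a straight segment. We also prove that, at almost every endpoint, a minimizer avoiding equilibria and the boundary is automatically unique. With $\lambda_N=\sqrt{\delta_N}$ it is recovered at the square root of the estimation error, and this exponent is optimal.

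## 1 Introduction

Finsler Flow Matching (FFM) [4] interpolates between cell populations along geodesics of a metric estimated from a transition graph. Its probabilistic interpretation rests on the consistency theorem of Canova and Fleck [4, Theorem 18]. That theorem fixes two endpoints and a compact family of curves with a common speed bound. It assumes that the limiting minimizer is unique, and it gives no rate.

The geodesics and transport costs of FFM, however, are defined by minimizing over all curves. The distinction matters because the limiting metric vanishes in the direction of the drift. A curve of bounded cost can be arbitrarily long, and a small drift error can accumulate along it.

This paper settles when such accumulation destroys consistency. Its contributions are the following.

- **Consistency without a path class.** If $\delta_N=o(\lambda_N)$, costs converge uniformly in the endpoints and geodesics converge to the stable minimizer. For $d\le3$ no relation between $\delta_N$ and $\lambda_N$ is needed.
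- **Sharpness.** For $d\ge4$, both conclusions can fail for every pair of sequences with $\limsup\delta_N/\lambda_N>0$. For $d\ge6$ the counterexample is $C^\infty$, as assumed in [4].
- **An optimal rate.** For regular minimizers and almost every endpoint, we remove the uniqueness hypothesis and obtain a rate with the optimal exponent.

## 2 Preliminaries

**Geometric action:** Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. The drift $b$ and the positive definite diffusion matrix $D$ are $C^2$ near $K$. Write $|v|_x^2=v^\top D(x)^{-1}v$ and
$$F(x,v)=|v|_x\,|b(x)|_x-v^\top D(x)^{-1}b(x).$$
For a Lipschitz curve $\gamma$ in $K$, put $S(\gamma)=\int F(\gamma,\dot\gamma)\,dt$. Let $c(x_0,x_1)$ be the infimum of $S$ over all such curves from $x_0$ to $x_1$. In the normalization of [4], $c$ is twice the Freidlin–Wentzell quasipotential in $K$ [7, 11].

**Stable minimizers:** The Fréchet distance $\rho_F$ is the infimum of the uniform distance over increasing reparametrizations. An injective continuous curve $\gamma^*$ from $x_0$ to $x_1$ is the *stable minimizer* if every sequence of curves with these endpoints and $S(\gamma_n)\to c(x_0,x_1)$ satisfies $\rho_F(\gamma_n,\gamma^*)\to0$. Within a compact family, convergence of minimizing sequences is equivalent to the uniqueness assumed in [4]. Conditions under which a minimizer is the most probable transition curve are given in [11, Proposition 2.3].

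## 3 Related Work

**Stability of minimum action curves.** The closest result is [4, Theorem 18], described above. Heymann [10] studies existence of minimizers for degenerate Finsler metrics. Ishii and Souganidis [13] prove continuity of the quasipotential under perturbations of the diffusion matrix, for a fixed drift with one globally attracting equilibrium. We perturb both coefficients and allow arbitrary dynamics.

**Weak KAM theory.** Fathi, Figalli and Rifford [6] combine a quadratic estimate of Mather with a Sard-type lemma to study Aubry sets in dimension at most three. Our low-dimensional argument adapts their method. They also draw finitely differentiable counterexamples from Whitney's function [18], and Hajłasz [9] builds such functions from Assouad's embedding. We reuse these ideas. Locating the threshold requires an additional, quantitative property: a loop with velocity error $\delta$ must close in time $O(\delta^{-2})$, with no loss.

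**Computation in smooth dynamics.** Our $C^\infty$ example uses Moore's encoding of stacks by affine maps [14] and Bennett's reversible uncomputation [2]. It also uses self-simulation in the spirit of [5, 8], and the idea of Seiferas and Vitányi [16] of keeping frequently used digits near the head of a machine. Our addition is a machine whose upper and lower error bounds scale at exactly the same rate.

## 4 Global Consistency

**Problem formulation.** Let $b_N$ and $D_N$ be continuous on $K$, with $D_N$ positive definite and
$$\sup_K|b_N-b|\le\delta_N,\qquad \sup_K\|D_N-D\|\le\varepsilon_N .$$
The positive sequences $\delta_N,\varepsilon_N,\lambda_N$ tend to zero. The smoothed graph moments of [4] satisfy these assumptions, with the ridge included in $D_N$. Write $|v|_{N,x}^2=v^\top D_N(x)^{-1}v$. The FFM metric is
$$F_N(x,v)=|v|_{N,x}\sqrt{|b_N(x)|_{N,x}^2+\lambda_N^2}-v^\top D_N(x)^{-1}b_N(x).$$
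Let $S_N$ and $c_N$ be its action and cost. Let $\gamma_N$ be any minimizer of $S_N$ among all curves from $x_0$ to $x_1$ in $K$. One exists because $F_N$ is continuous, convex in $v$ and nondegenerate.

We call the estimator *globally consistent* if

- **(C1)** $c_N\to c$ uniformly on $K\times K$, and
- **(C2)** $\rho_F(\gamma_N,\gamma^*)\to0$ whenever the endpoints have a stable minimizer $\gamma^*$.

By Minkowski's inequality, (C1) also gives convergence of the Finsler–Wasserstein distance of [4], uniformly over source and target laws on $K$.

> **Theorem 1 (Informal 8).** Global consistency holds for all coefficients and estimators as above if and only if $d\le3$ or $\delta_N=o(\lambda_N)$.

The term $\lambda_N^2$ acts as a charge per unit time. Over a time $T$, the drift error can hide an action of order $\delta_N^2T$, while the charge is of order $\lambda_N^2T$. Necessity requires a fixed drift for which this comparison is attained at every scale.

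> **Theorem 2 (Informal 10).** At almost every endpoint, an interior minimizer that avoids equilibria is stable. If $\lambda_N=\sqrt{\delta_N}$, then $\rho_F(\gamma_N,\gamma^*)=O(\sqrt{\delta_N+\varepsilon_N})$.

## 5 Discussion

The parameter $\lambda_N$ was introduced in [4] to make the metric admissible. It also prevents long curves from exploiting the drift error. In dimension four and above, a guarantee valid for all models requires it to dominate that error.

The results have three limits. In dimensions four and five we prove necessity only for $C^{d-2}$ drifts. The rate does not cover minimizers that meet an equilibrium or the boundary. As in [4, Theorem 18], the limiting diffusion is nondegenerate.

## A Preliminaries

We use the following published results.

- **Ferry** [6, Lemma A.1]. If $n\ge2$, $E\subset\mathbb R^n$, and $u:E\to\mathbb R$ satisfies $|u(x)-u(y)|\le C|x-y|^n$, then $u(E)$ is Lebesgue null.
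- **Alexandrov** [3, Chapter 2]. A continuous function satisfying $u(x+y)+u(x-y)-2u(x)\le C|y|^2$ locally has a second-order expansion almost everywhere.
- **Assouad** [1, Proposition 4.4]. For $1<s<d$ there is $\zeta:[0,1]\to\mathbb R^d$ with $|\zeta(t)-\zeta(t')|\asymp|t-t'|^{1/s}$.
- **Whitney** [17, Chapter VI]. Let $s>0$ be nonintegral. Suppose a bounded jet of order $\lfloor s\rfloor$ on a compact set has Taylor remainders $O(|x-y|^{s-|j|})$ for every multi-index $j$ with $|j|\le\lfloor s\rfloor$. Then it extends to a function of Hölder class $C^s$.

We also use isotopy extension, and the $C^1$-density of embeddings among smooth paths in $\mathbb R^d$ for $d\ge3$ [12]. The flow of a compactly supported extension of $b$ is denoted by $\Phi_t$. Constants $C$ do not depend on $N$, which is taken large.

## B Theoretical Contributions

**Comparison of the actions.** Optimizing over a scalar gives the classical Maupertuis formulas
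$$F(x,v)=\inf_{\tau>0}\frac{|v-\tau b|_x^2}{2\tau},\qquad F_N(x,v)=\inf_{\tau>0}\frac{|v-\tau b_N|_{N,x}^2+\tau^2\lambda_N^2}{2\tau}.\tag{1}$$
Put $H(x,p)=\frac12p^\top Dp+b\cdot p$. Young's inequality in (1) gives
$$H(x,p)\le0\ \Longrightarrow\ F(x,v)\ge p\cdot v.\tag{2}$$
The same implication holds for $F_N$, with $b_N,D_N$ in place of $b,D$.

**Proposition 3 (Comparison).** We have
$$|F_N-F|\le C(\delta_N+\varepsilon_N+\lambda_N)|v|,\tag{3}$$
$$F\le(1+C\varepsilon_N)\bigl(1+C\delta_N^2/\lambda_N^2\bigr)F_N.\tag{4}$$
On compact sets where $b\ne0$, the term $\lambda_N$ in (3) may be replaced by $\lambda_N^2$. Moreover, $\sup(c_N-c)_+\to0$, and (C1) follows once $\liminf c_N\ge c$ pointwise.

*Proof.* Estimate (3) and its refinement follow from the definitions and $0\le\sqrt{a^2+\lambda^2}-a\le\min\{\lambda,\lambda^2/(2a)\}$. By the triangle and Cauchy–Schwarz inequalities,
$$|v-\tau b|_{N,x}^2\le\Bigl(1+\frac{|b-b_N|_{N,x}^2}{\lambda_N^2}\Bigr)\bigl(|v-\tau b_N|_{N,x}^2+\tau^2\lambda_N^2\bigr).$$
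Together with $|\cdot|_x^2\le(1+C\varepsilon_N)|\cdot|_{N,x}^2$ and (1), this proves (4).

Applying (3) to a fixed curve gives $\limsup c_N\le c$. Since $K$ is convex and $0\le F_N\le C|v|$, the functions $c_N$ are equi-Lipschitz. The last assertions follow. ∎

**Proposition 4 (From costs to curves).** (C1) implies (C2).

*Proof.* Choose any $t_N\le t_N'$, and put $z_N=\gamma_N(t_N)$ and $z_N'=\gamma_N(t_N')$. By (C1),
$$c(x_0,z_N)+c(z_N,z_N')+c(z_N',x_1)\le S_N(\gamma_N)+o(1)=c(x_0,x_1)+o(1).$$
Hence some minimizing sequence for $S$ visits $z_N$ and $z_N'$ in this order. By stability, these points lie within $o(1)$ of an ordered pair of points of $\gamma^*$. The error is uniform because the times were arbitrary.

Parametrize the curves on $[0,1]$. Extend $(\gamma^*)^{-1}$ to a continuous map $\vartheta:K\to[0,1]$, and put $\theta_N=\vartheta\circ\gamma_N$. We have shown that
$$\|\gamma_N-\gamma^*\circ\theta_N\|_\infty\to0,\qquad \sup_{t\le t'}\bigl(\theta_N(t)-\theta_N(t')\bigr)\to0.$$
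The running maximum of $\theta_N$ is therefore uniformly within $o(1)$ of $\theta_N$. It is a continuous nondecreasing surjection of $[0,1]$, hence a uniform limit of increasing homeomorphisms. Thus $\rho_F(\gamma_N,\gamma^*)\to0$. ∎

**Consistency without a condition on $\lambda_N$.** Fix $x_0$ and put $u=c(x_0,\cdot)$. The increase of $u$ along a curve is at most the action of the curve. In particular, $u$ is nonincreasing along orbits in $K$. Let $\mathcal A$ be the compact set of points whose forward orbit stays in $K$ and keeps $u$ constant.

**Proposition 5 (Null set of stationary levels).**

1. If $u(\mathcal A)$ is null, then $\liminf c_N(x_0,x_1)\ge c(x_0,x_1)$ for every $x_1$.
2. The set $u(\mathcal A)$ is null if $d\le3$, or if the flow has at most countably many minimal sets in $K$.

*Proof.* (1) Let $I$ be a compact interval disjoint from $u(\mathcal A)$, and let $Z=u^{-1}(I)$. No forward orbit stays in $Z$, since its $\omega$-limit set would lie in $\mathcal A\cap Z$. For each $x\in Z$, choose $t_x>0$ with $\Phi_{t_x}(x)\notin Z$.

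Take a smooth $\psi\ge0$ that vanishes exactly on $Z$, and set $g_x=-\int_0^{t_x}\psi\circ\Phi_t\,dt$. On $Z$ we have $b\cdot\nabla g_x=-\psi\circ\Phi_{t_x}\le0$, with strict inequality near $x$. A finite sum $g$ of these functions satisfies $b\cdot\nabla g<0$ on $Z$.

For small $a>0$ we then have $H(x,a\nabla g)<0$ on $Z$. Applying (2) to nearby covectors gives $F\ge a\nabla g\cdot v+a'|v|$ on $Z$, for some $a'>0$. Every curve in $Z$ therefore has length at most $C(1+S(\gamma))$. By (3),
$$S_N(\gamma)\ge(1-o(1))S(\gamma)-o(1)$$
uniformly over curves in $Z$. Crossing $Z$ from its lowest level to its highest thus costs at least $|I|-o(1)$.

Choose finitely many disjoint intervals of this kind that fill $[0,u(x_1)]$ up to arbitrarily small measure. Every curve from $x_0$ to $x_1$ contains disjoint upward crossings of all of them. Summing proves (1).

(2) Each value in $u(\mathcal A)$ is attained on a minimal set, and $u$ is constant on minimal sets. This settles the countable case.

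For $x,y\in\mathcal A$, the path $\phi(t)=(1-t)\Phi_t(x)+t\Phi_t(y)$, $0\le t\le1$, stays in $K$ and has $|\dot\phi-b(\phi)|\le C|x-y|$. Since $u(\Phi_1y)=u(y)$, formula (1) and symmetry give
$$|u(x)-u(y)|\le C|x-y|^2.\tag{5}$$
Ferry's lemma settles $d\le2$. For $d=3$, it shows that $u(\mathcal A\cap\Lambda)$ is null for every $C^1$ surface $\Lambda$. We split $\mathcal A$ into three parts.

- Points with $b\ne0$ flow into one of countably many transversal discs without changing $u$.
- Points with $b=0$ and $\nabla b\ne0$ lie on countably many $C^1$ surfaces.
- If $b$ and $\nabla b$ vanish at $x$, then $|b|\le C|x-y|^2$ on the segment $[x,y]$. Hence $|u(x)-u(y)|\le C|x-y|^3$, and Ferry's lemma applies with $n=3$.

Each part has null image. ∎

**Failure at the threshold.** Both counterexamples rest on the following property.

**Definition 6 (Critical loop).** Let $K$ be a closed ball and $D=I$. Suppose $b$ equals a constant unit vector $\mathbf e$ on a closed ball $B(o,r_0)\subset\operatorname{int}K$. We say that $b$ has a *critical loop* if there are constants $c_0,C_0>0$ and points $y_0,y_1$ with $c(o,y_0)=c(y_1,o-r_0\mathbf e)=0$ such that:

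- **(L1)** Every closed curve through $o$ that leaves $B(o,r_0)$ has action at least $c_0$.
- **(L2)** For every small $\delta>0$ there is a smooth path $\phi$ in $\operatorname{int}K$ of duration at most $C_0\delta^{-2}$ with $|\dot\phi-b(\phi)|\le\delta$. Its endpoints tend to $y_0$ and $y_1$ as $\delta\to0$.

**Proposition 7 (Critical loops destroy consistency).** Let $d\ge3$, let $b$ have a critical loop, and let $\limsup\delta_N/\lambda_N>0$. Then there are $\sigma>0$, points $x_0,x_1$, and fields $b_N$ with $\sup|b_N-b|<\delta_N$ such that the following holds for $D=\sigma^2I$ and any $D_N\to D$ uniformly. The segment $\gamma^*=[x_0,x_1]$ is the stable minimizer, and along a subsequence
$$c_N(x_0,x_1)<\tfrac12c(x_0,x_1),\qquad \rho_F(\gamma_N,\gamma^*)\ge r_0/2.$$

*Proof.* Take $x_0=o$ and $x_1=o-r\mathbf e$, where $0<2r<\min(r_0,c_0)$. A curve from $x_0$ to $x_1$ can be closed at zero cost. If it leaves $B(o,r_0)$, its action is therefore at least $c_0/\sigma^2$. If it stays inside, its action is $(\text{length}+r)/\sigma^2$. Hence $c(x_0,x_1)=2r/\sigma^2$. Minimizing sequences have length tending to $r$, so they converge to the segment.

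Pass to a subsequence with $\delta_N\ge a\lambda_N$ for some $a>0$, and put $b_N=b$ at the other indices. Take the path in (L2) for $\delta=\delta_N/4$. Perturb it to an embedded path $\phi$ with $|\dot\phi-b(\phi)|<\delta_N/2$. Extend this residual, using a tubular neighbourhood, to a field $w_N$ with $\sup|w_N|<\delta_N$.

Then $\phi$ is an orbit of $b_N=b+w_N$. Taking $\tau=1$ in (1) gives
$$S_N(\phi)\le\tfrac12\lambda_N^2\cdot16C_0\delta_N^{-2}\le8C_0/a^2.$$
By Proposition 3, going from $x_0$ to the start of $\phi$, and from its end to $x_1$, costs $o(1)$. Choose $\sigma$ with $8C_0/a^2<r/\sigma^2$. This proves the first inequality.

Finally, let $p=-\frac32\sigma^{-2}\mathbf e$. On $B(o,r_0)$ we have $\frac12p^\top D_Np+b_N\cdot p\to-\frac38\sigma^{-2}$ uniformly. By (2), every curve from $x_0$ to $x_1$ in this ball has $S_N\ge\frac32r/\sigma^2$. So $\gamma_N$ leaves the ball. ∎

**Theorem 8 (Sharp condition for global consistency).** In the setting of Section 4:

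1. If $\delta_N=o(\lambda_N)$, the estimator is globally consistent. Moreover, for every nonempty class $\Gamma$ of Lipschitz curves in $K$, any $\tilde\gamma_N\in\Gamma$ with $S_N(\tilde\gamma_N)\le\inf_\Gamma S_N+o(1)$ satisfy $S(\tilde\gamma_N)\to\inf_\Gamma S$. This part needs only continuity of $b$ and $D$.
2. If $d\le3$, or if the flow has at most countably many minimal sets in $K$, the estimator is globally consistent for all $\delta_N,\varepsilon_N,\lambda_N\to0$.
3. If $d\ge4$ and $\limsup\delta_N/\lambda_N>0$, there are a ball $K$, a drift $b\in C^{d-2}$, a matrix $D=\sigma^2I$ and estimators for which (C1) and (C2) both fail. If $d\ge6$, one can take $b\in C^\infty$.

*Proof.* Under the hypothesis of (1), estimate (4) gives $S\le(1+o(1))S_N$ uniformly over all curves. Estimate (3) gives $\limsup\inf_\Gamma S_N\le\inf_\Gamma S$. Together with Propositions 3 and 4, these prove (1).

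Part (2) follows from Propositions 3–5. Part (3) follows from Proposition 7 and the critical loops built in Propositions 12 and 16 below. ∎

**Remark 9 (Realization by transition matrices).** The estimators in part (3) can be taken to be smoothed graph moments, with $N$ indexing the graphs. Sample nodes until they are $h^3$-dense near $K$. From $x_i$, jump to the node nearest to $x_i\pm h\mathbf e_k$ with probability
$$\frac1{2d}\bigl(1\pm h\,b_{N,k}(x_i)/\sigma^2\bigr),\qquad k=1,\dots,d.$$
With $\Delta t=h^2/(d\sigma^2)$, Taylor expansion shows that the discrete generator on smooth test functions is $b_N\cdot\nabla+\frac12\sigma^2\Delta+O(h)$.

For each $N$, take $h$, the bandwidth and the ridge small enough that the smoothed drift stays within $\delta_N$ of $b$ and $S_N(\phi)$ changes by at most $1/N$. The scaling, generator and locality assumptions of [4] then hold, and the proof of Proposition 7 still applies.

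**Rates without a uniqueness assumption.** A quadratic lower support for a value function is known to force uniqueness of minimizers; see [3, 15]. We use a quantitative form of this idea.

**Theorem 10 (Generic stability and rate).** Fix $x_0\in K$. For almost every $x_1\in K$ the following holds. Suppose $c(x_0,x_1)>0$ is attained by a Lipschitz curve $\gamma^*$ in $\operatorname{int}K\setminus\{b=0\}$. Then there is $C$ such that every curve from $x_0$ to $x_1$ satisfies
$$\rho_F(\gamma,\gamma^*)^2\le C\bigl(S(\gamma)-c(x_0,x_1)\bigr).\tag{6}$$
Consequently,
$$|c_N(x_0,x_1)-c(x_0,x_1)|+\rho_F(\gamma_N,\gamma^*)^2\le C\bigl(\varepsilon_N+\lambda_N^2+\delta_N^2/\lambda_N^2\bigr).\tag{7}$$

*Proof.* Let $L(x,v)=\frac12|v-b(x)|_x^2$ and $\mathcal I(\phi)=\int L(\phi,\dot\phi)\,dt$. By (1), $S\le\mathcal I$. Parametrizing a curve with speed $|\dot\phi|_x=(|b|_x^2+\lambda^2)^{1/2}$ gives $\mathcal I\le S+C\lambda\cdot\text{length}$. Thus $S(\gamma)$ is the infimum of $\mathcal I$ over parametrizations $\phi:[-T,0]\to K$ obeying one fixed speed bound. We use only such paths. For $\gamma^*$ we may take $\lambda=0$, which gives a path $\phi^*$ of finite duration $T^*$.

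Let $h\in H^1$ vanish for $t\le-\tau$, and write $\|h\|=\|\dot h\|_{L^2}$. Since $L$ is quadratic in $v$ with $C^2$ coefficients,
$$\mathcal I(\phi+h)\le\mathcal I(\phi)+\mathcal I'(\phi)h+C\|h\|^2\tag{8}$$
whenever $\phi+h$ stays in $K$. The constant is uniform for bounded $\tau$.

Put $u=c(x_0,\cdot)$. Apply (8) to nearly optimal paths, with $h=\pm(1+t/\tau)_+y$ and a small fixed $\tau$. This gives $u(x+y)+u(x-y)-2u(x)\le C|y|^2$ locally in $\operatorname{int}K\setminus\{x_0\}$. By Alexandrov's theorem, for almost every $x_1$ there is $p$ with
$$u(x_1+y)\ge u(x_1)+p\cdot y-C|y|^2\quad\text{for small }y.\tag{9}$$
Fix such an $x_1$.

Let $\phi$ join $x_0$ to $x_1$ with $\mathcal I(\phi)\le u(x_1)+\eta^2$, where $\eta$ is small. Let $\tau\le\min(T,T^*+1)$ be such that $\phi$ stays a fixed distance from $\partial K$ on $[-\tau,0]$. Combining (8) and (9) for $\pm h$ with $\|h\|=\eta$, and then rescaling, gives
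$$|\mathcal I'(\phi)h-p\cdot h(0)|\le C\eta\|h\|.$$
Set $P(t)=p-\int_t^0L_x(\phi,\dot\phi)$. The left side equals $|\int(L_v-P)\cdot\dot h|$, so $\|L_v-P\|_{L^2(-\tau,0)}\le C\eta$. Also $\dot\phi=H_p(\phi,L_v)$ and $\dot P=-H_x(\phi,L_v)$. Hence $(\phi,P)$ solves Hamilton's equations up to an $L^2$ error $C\eta$, with terminal value $(x_1,p)$.

For $\phi^*$ we may let $\eta\to0$, so $(\phi^*,P^*)$ is an exact solution. Extend it inside $\operatorname{int}K$ to $[-T^*-\tau_0,0]$, for some $0<\tau_0\le1$. The set $\{P=0\}$ is invariant and $u(x_1)>0$, so $P^*$ never vanishes. Therefore $L(\phi^*,\dot\phi^*)=\frac12P^{*\top}DP^*\ge\mu>0$.

Now take $\tau=\min(T,T^*+\tau_0)$. Gronwall's inequality gives $|\phi-\phi^*|+|P-P^*|\le C\eta$ on $[-\tau,0]$. By continuation from $t=0$, this estimate itself keeps $\phi$ away from $\partial K$. The actions of $\phi$ and $\phi^*$ on $[-\tau,0]$ then differ by at most $C\eta$. There are two cases.

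- If $T\ge T^*$, then $\eta^2\ge\mu(\tau-T^*)-C\eta$. For small $\eta$ this forces $\tau=T$.
- If $T<T^*$, then $u(x_1)\le\mathcal I(\phi)\le u(x_1)-\mu(T^*-T)+C\eta$.

In both cases $|T-T^*|\le C\eta$, and so $\rho_F(\phi,\phi^*)\le C\eta$. This proves (6) when the excess action is small. Otherwise (6) holds because $K$ is bounded.

Finally, Proposition 3 gives
$$c_N\le S_N(\gamma^*)\le c+C(\varepsilon_N+\delta_N+\lambda_N^2),$$
$$c\le S(\gamma_N)\le(1+C\varepsilon_N)(1+C\delta_N^2/\lambda_N^2)\,c_N.$$
Since $2\delta_N\le\lambda_N^2+\delta_N^2/\lambda_N^2$, these inequalities and (6) yield (7). ∎

**Remark 11 (The exponent is optimal).** Let $d\ge2$, $b=\mathbf e$ and $D_N=D=I$. Take any interior endpoints with $x_1$ off the forward orbit of $x_0$, so that $\gamma^*$ is a segment of positive cost. Put $b_N=(1-\delta_N\psi)\mathbf e$. Here $0\le\psi\le1$ vanishes within distance $r$ of $\gamma^*$ and equals one beyond distance $2r$.

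In the inner tube $F_N$ is constant, so no curve there beats the segment. A tent of height $4r$ over the segment changes the cost by at most $Cr^2-\delta_N/C$. This is negative when $r$ is a small multiple of $\sqrt{\delta_N}$. Hence $\rho_F(\gamma_N,\gamma^*)\gtrsim\sqrt{\delta_N}$ for every choice of $\lambda_N\to0$.

## C Construction of Critical Loops

**Finite smoothness.**

**Proposition 12.** For $d\ge4$ there is a $C^{d-2}$ drift with a critical loop.

*Proof.* Let $s=d-\frac12$ and take Assouad's arc $\zeta$. Let $y_0=\zeta(t_0)$ and $y_1=\zeta(t_1)$, with $t_0<t_1$, realize its diameter. Join $y_0$ to $y_1$ by a smooth embedded arc $\ell$ that otherwise avoids the convex hull of $\zeta$. Near its ends, let $\ell$ follow the outward extensions of the segment $[y_0,y_1]$. Let it be straight near some interior point $o$.

Let $\tau$ be the arclength coordinate of the nearest-point projection onto a slight extension of $\ell$. Choose a smooth function $g$ that increases from $t_0$ to $t_1$ along $\ell$. We require that $g$ be flat at both ends, that $g'>0$ in between, and that $g'=1$ near $o$.

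On $\ell$ and a small ball $B(o,r_0)$, prescribe the jet of $g\circ\tau$. At $\zeta(t)$, prescribe the value $t$ and zero derivatives. Whitney's condition of order $s$ holds on each piece. It also holds across the junctions: there the jets agree, and $|x-y|^2\ge|x-y_i|^2+|y-y_i|^2$ for $x\in\ell$ near $y_i$ and $y\in\zeta$.

Let $U\in C^s$ be an extension, let $b=-\nabla U$, and let $K$ be a large ball. Then $b$ is a constant unit vector on $B(o,r_0)$, and $\ell$ leads from $y_1$ to $y_0$ at zero cost. Since $F=|\nabla U||v|+\nabla U\cdot v$, a closed curve has action $\int|\nabla U||\dot\gamma|$. This gives (L1) with $c_0=2r_0$.

For (L2), divide $[t_0,t_1]$ into $n$ equal parts and put $h=n^{-1/s}$. The corresponding polygon inscribed in $\zeta$ has edges of length $O(h)$, and $|b|\le Ch^{s-1}$ along it. Traverse each edge in time $h^{2-s}$, stopping smoothly at the vertices. The residual is $O(h^{s-1})$, and the duration is $nh^{2-s}=(h^{s-1})^{-2}$. ∎

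**A machine that simulates itself.** For the smooth example we first construct an injective, piecewise affine map. Set
$$q=10^{11},\qquad\Sigma=\{1,\dots,q\},\qquad\kappa=\frac1{40q},\qquad M=144\kappa^{-2}.$$
For $a\in\Sigma$ write $[a,y]=a+\kappa y$. We view this number as a stack with the symbol $a$ pushed onto $y$.

A number is *$r$-readable* if it lies within $r$ of $\Sigma$, and *readable* if this holds for some $r<\frac12$. It is then uniquely of the form $[a,y]$ with $|\kappa y|<\frac12$, and $a$ is its *top*. If $|y|\le q+1$, then $[a,y]$ is $\frac1{20}$-readable with top $a$.

A point $z=(z^0,z^1,z^2,z^3)$ is ($r$-)readable if all its coordinates are. Its *record* is the triple of tops of $z^1,z^2,z^3$.

Below we define a state set $Q\subset\Sigma^3$ and an instruction $\operatorname{ins}(s)$ for each state. We also define a partial injection $\nu$ of $Q$, and a permutation $\pi$ of $Q$ that preserves $\operatorname{ins}$. There are fourteen instructions, identified with the elements of $\mathbb Z_{14}$. They act on readable points as follows, where $i=1,2,3$.

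- $\mathsf R_i$ sends $(z^0,z^i)=(z^0,[a,y])$ to $([a,z^0],y)$.
- $\mathsf L_i$ sends $(z^0,z^i)=([a,y],z^i)$ to $(y,[a,z^i])$.
- $\mathsf S_i$ exchanges the tops of $z^0$ and $z^i$.
- $\mathsf{next}$ and $\mathsf{feed}$ apply $\nu$ and $\pi$, respectively, to the record.
- $\mathsf{read}$, $\mathsf{wait}$ and $\mathsf{tick}$ leave $z$ unchanged.

One step of the machine is
$$f(s,z)=(\nu\pi^n(s),z^+),$$
where $z^+$ results from applying $\operatorname{ins}(s)$ to $z$. If $\operatorname{ins}(s)=\mathsf{read}$, then $n$ is the instruction of the record. Otherwise $n=0$. The step is defined when $z$ is readable and all these expressions are defined.

The map $f$ is injective. Indeed, applying $\nu^{-1}$ to the new state reveals the instruction. Each instruction is injective, so we recover $z$, then $n$, then $s$.

The machine has registers $\alpha,\beta\in\mathbb Z_{14}$ and a counter $j\in\mathbb Z_M$. Words are executed from left to right. Put
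$$\mathsf E=\mathsf R_1\mathsf S_1\mathsf L_1\,\mathsf R_2\mathsf S_2\mathsf L_2\,\mathsf R_3\mathsf S_3\mathsf L_3.$$
This word exchanges the two uppermost symbols of each of the stacks $1,2,3$. The program is a cyclic list of lines, with one instruction per line. It starts with the following blocks, each enabled only for the indicated value of $\alpha$.

| $\alpha$ | Block |
|---|---|
| $\mathsf R_i$ | $\mathsf R_i\,\mathsf S_i$ |
| $\mathsf L_i$ | $\mathsf S_i\,\mathsf L_i$ |
| $\mathsf S_i$ | $\mathsf S_i\,\mathsf R_i\,\mathsf S_i\,\mathsf L_i\,\mathsf S_i$ |
| $\mathsf{next}$ | $\mathsf E\ \mathsf{next}\ \mathsf E$ |
| $\mathsf{feed}$ | $\mathsf E\ \mathsf{feed}\ \mathsf E$ |
| $\mathsf{read}$ | $\mathsf E\ \mathsf{read}_{+\beta}\ \mathsf E\ \mathsf{feed}^{\beta}\ \mathsf E\ \mathsf{read}_{-\beta}\ \mathsf E$ |
| $\mathsf{wait}$ | $\mathsf{wait}^{144}$ |
| $\mathsf{tick}$ | $\mathsf{tick}$, enabled only if also $\beta=0$ and $j=0$ |

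Here $\mathsf{feed}^\beta$ stands for thirteen lines, the $k$-th enabled when $\beta\in\{k,\dots,13\}$. The list ends with a *tail*, which is always enabled:
$$\mathsf{read}_{-\alpha}\quad\mathsf{next}\quad\mathsf E\quad\mathsf E\quad\mathsf{read}_{+\alpha}.$$

A *program state* consists of values of $\alpha,\beta,j$ and an enabled line. The maps $\pi$ and $\nu$ act on program states as follows.

- On a read line, $\pi$ adds $\pm1$ to the register shown in the subscript. Elsewhere $\pi$ is the identity.
- On the last line, $\nu$ first adds $1$ to $j$ if $\alpha=\mathsf{tick}$. On every line, $\nu$ then advances to the next enabled line.

Both maps are permutations of the program states. We now declare $\nu$ undefined on the tail's $\mathsf{next}$ line when $\alpha\ne0$. Exactly one program state, called $s_*$, has the instruction $\mathsf{tick}$.

Finally, add three states $w_0,w_1,w_2$, fixed by $\pi$, with instructions $\mathsf{wait},\mathsf{tick},\mathsf{wait}$. Set $\nu(w_0)=w_1$ and $\nu(w_1)=w_2$, and leave $\nu(w_2)$ undefined. The program has $282$ lines, so $|Q|\le282\cdot14^2M+3\le q^3$. We may therefore identify $Q$ with a subset of $\Sigma^3$.

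A *round* is one passage through the list. A round with $\alpha=\mathsf{wait}$ has $144$ wait steps and $21$ other steps. Every other round has at most $72$ steps, none of them a wait. For $s=(s^1,s^2,s^3)\in\Sigma^3$, define
$$J(s,z)=\bigl(z^0,[s^1,z^1],[s^2,z^2],[s^3,z^3]\bigr).$$

**Lemma 13 (Self-simulation).** Start a round at $z=J(s',z')$, with $z'$ readable, $\alpha=\operatorname{ins}(s')$ and $\beta=0$. If the round is defined, then so is $f(s',z')$. The round then ends at $z=J(f(s',z'))$, with $\beta=0$ and with $\alpha$ equal to the instruction of the new record.

Conversely, suppose $f(s',z')$ is defined, and $z'$ and its successor are $\frac1{20}$-readable. Then the round is defined and stays $\frac1{20}$-readable.

*Proof.* List the uppermost symbols of stacks $0$ and $i$ as a pair, top first, and let $a=s'^i$. The first three blocks act by
$$\begin{aligned}
\mathsf R_i:&\quad(\cdot,aX)\to(a,X)\to(X,a),\\
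\mathsf L_i:&\quad(Y,a)\to(a,Y)\to(\cdot,aY),\\
\mathsf S_i:&\quad(Y,aX)\to(a,YX)\to(Ya,X)\to(Xa,Y)\to(a,XY)\to(X,aY).
\end{aligned}$$
Each performs the required instruction on $z'$ and restores $a$.

The word $\mathsf E$ exposes the record $s''$ of $z'$. Hence the $\mathsf{next}$ and $\mathsf{feed}$ blocks act on $s''$. The $\mathsf{read}$ block sets $\beta=\operatorname{ins}(s'')$, replaces $s'$ by $\pi^\beta(s')$, and resets $\beta$ to zero.

Since $\pi$ preserves $\operatorname{ins}$, the tail resets $\alpha$ to zero. It then applies $\nu$ to the record, performs $\mathsf{EE}$, which is the identity, and loads the new instruction.

For the converse, every intermediate coordinate is of one of two kinds. It is either a push onto a readable number, or a coordinate of $z'$ or of its successor with at most the top changed. Both kinds are $\frac1{20}$-readable. ∎

**Runs with errors.** An *$r$-run* is a finite sequence $(s_t,z_t)$ with every $z_t$ $r$-readable and
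$$(s_{t+1},z_{t+1}-e_t)=f(s_t,z_t).$$
The vectors $e_t$ are its errors. An *$r$-epoch* is an $r$-run from one visit of $s_*$ to the next. It consists of whole rounds. Because of the counter $j$, it ends exactly when a round loads $\alpha=\mathsf{tick}$ for the $M$-th time. It is *closed* if its initial and final points agree.

**Lemma 14 (Fast epochs).** For each $n\ge0$ there is a closed $\frac1{20}$-epoch with errors at most $C(\kappa/144)^n$ and length at most $C(144/\kappa)^{2n}$. The initial points converge to a $\frac1{20}$-readable point $z_*$.

*Proof.* For $n=0$, start in state $s_*$ at $J(w_1,(1,1,1,1))$. The first round changes the record to $w_2$, so a wait round follows. At its first step, add the integer vector that changes the record to $w_0$. The tail then restores $w_1$. After $M$ such pairs of rounds the epoch closes. Errors occur only at wait steps, and only in coordinates $1,2,3$.

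Given the $n$-th epoch, repeat it $M$ times and simulate each step by one round, using Lemma 13. When a simulated wait step has error $e$, add $\kappa e/144$ at each of the $144$ waits of its round. This moves $J(s',z')$ to $J(s',z'+e)$ along a segment of $\frac1{20}$-readable points. The result is a closed epoch with errors of the same kind, smaller by the factor $\kappa/144$.

Let $A_n$ and $B_n$ count the wait steps and the other steps. Then
$$A_{n+1}=144MA_n,\qquad B_{n+1}\le M(21A_n+72B_n).$$
So $B_n/A_n$ is bounded. Since $144M=(144/\kappa)^2$, the length bound follows. The initial points are the iterates of $J(s_*,\cdot)$, which converge. ∎

**Lemma 15 (No cheap epochs).** There is $\eta>0$ such that every $\frac1{10}$-epoch has $\sum|e_t|^2\ge\eta$.

*Proof.* For $W\ge1$, define the weighted energy
$$\mathcal E_W=\sum_{\text{wait steps}}|e_t|^2+W\sum_{\text{other steps}}|e_t|^2.$$
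Let $\eta$ be small in terms of $\kappa$ alone. Consider an $r$-epoch with $r\le\frac15$ and $\mathcal E_W<3\eta$. We extract from it a strictly shorter epoch. At the boundaries of its rounds, write $z=J(s_k',z_k')$, where $s_k'$ is the record.

*Removing the errors in one round.* Start from the initial point of a round and apply the same affine branches without errors. The points move by at most $165\,\kappa^{-165}\sqrt{3\eta}<\frac1{10}$. They therefore stay readable with the same tops, and they form a defined, error-free round.

In the first round, $\alpha=\operatorname{ins}(s_0')$, since otherwise $\nu$ would be undefined in the tail. Also, $z_0'$ is readable, because the error-free round leaves it unchanged until $\mathsf E$ exposes it. So Lemma 13 applies to the first round.

*Readability.* Errors at steps other than waits are at most $\epsilon=\sqrt{3\eta/W}$. In each round, the last instruction to change stack $i\ge1$ is a push onto an $r$-readable number. At most eight errors follow it, none at a wait. Hence $z_k'$ is $(r+8\epsilon/\kappa)$-readable for $k\ge1$.

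By induction, Lemma 13 applies to the error-free version of every round. Thus $(s_k',z_k')$ is a run. Call its errors $e_k'$.

*Size of the new errors.* Inspect the blocks and the tail. After any step of a round, there are two possibilities. Either each stack has the height it will have at the end of the round, or stack $0$ has one symbol more and one other stack has one symbol fewer.

An error therefore reaches the end of the round multiplied by at most $\kappa^{-1}$ in coordinate $0$, and by at most $1$ in the other coordinates. Undoing $J$ multiplies only those other coordinates by $\kappa^{-1}$. Hence
$$|e_k'|\le\kappa^{-1}\sum_{t\in\text{round }k}|e_t|.\tag{10}$$
In particular $|z_1'-z_0'|\le22\epsilon/\kappa$. So all $z_k'$ are $(r+30\epsilon/\kappa)$-readable.

Apply Cauchy–Schwarz to (10). For a wait round,
$$|e_k'|^2\le\kappa^{-2}\Bigl(144+\frac{21}W\Bigr)\mathcal E_W(\text{round }k)\le M\Bigl(1+\frac1{2W}\Bigr)\mathcal E_W(\text{round }k).$$
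For any other round,
$$2W|e_k'|^2\le2\cdot72\,\kappa^{-2}\,\mathcal E_W(\text{round }k)=M\,\mathcal E_W(\text{round }k).$$
The energy $\mathcal E_{2W}$ of the new run is thus at most $M(1+\frac1{2W})\mathcal E_W$.

*Descent.* The new run starts in a tick state and visits tick states exactly $M$ more times, the last time at its end. It cannot start at $w_1$, since it would stop at $w_2$. So it starts at $s_*$, stays among program states, and consists of exactly $M$ epochs. One of these satisfies
$$\mathcal E_{2W}\le\Bigl(1+\frac1{2W}\Bigr)\mathcal E_W.$$
It is shorter than the original epoch, because each round became a single step.

Now suppose a $\frac1{10}$-epoch has $\mathcal E_1<\eta$, and iterate with $W=1,2,4,\dots$. The energies stay below $\eta\prod_{n\ge0}(1+2^{-n-1})<3\eta$. For small $\eta$, the tolerances stay below
$$\frac1{10}+30\kappa^{-1}\sqrt{3\eta}\sum_{n\ge0}2^{-n/2}\le\frac15.$$
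The iteration never stops, yet the lengths are strictly decreasing positive integers. This is a contradiction. ∎

**From the machine to a smooth drift.**

**Proposition 16.** For $d\ge6$ there is a $C^\infty$ drift with a critical loop.

*Proof.* *A smooth return map.* Identify $Q\times[-\kappa^{-1},\kappa^{-1}]^4$ with a union of translated cubes in $\mathbb R^4$ at mutual distance at least one. Let $X_r$ be the set of $r$-readable configurations at which $f$ is defined.

The set $X_{1/5}$ is a finite disjoint union of closed cubes. On each cube, $f$ is affine with positive diagonal linear part, and the images are disjoint. Shrink the cubes, move them to the centres of their images without collisions, and expand them. By isotopy extension, $f|_{X_{1/10}}$ extends to a compactly supported diffeomorphism $g$ of $\mathbb R^4$ isotopic to the identity. After composing with an inward radial flow far away, we may assume that $g$ maps a large closed ball $B$, containing all the cubes, into its interior.

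Choose a smooth $\chi:\mathbb R^4\to[0,1]$ that is $0$ on $X_{1/20}$ and $1$ outside $X_{1/10}$. Let $h$ be the time-one map of a smooth compactly supported field on $\mathbb R$, chosen so that
$$h(0)=0,\qquad h(y)>y\ \text{ on }[-1,2]\setminus\{0\},\qquad h(5)<4.$$
On $\mathbb R^4\times\mathbb R\times\mathbb R^{d-6}$ define
$$G(\xi,y,w)=\bigl(g(\xi),\,h(y+\chi(\xi)),\,w/2\bigr).$$
This map sends $\Omega=B\times[-1,4]\times\{|w|\le1\}$ into its interior. Put $p_*=((s_*,z_*),0,0)$.

We claim that there is $\eta'>0$ such that
$$\sum_{k<T}|p_{k+1}-G(p_k)|^2\ge\eta'\qquad\text{whenever }T\ge1\text{ and }p_0=p_T=p_*.\tag{11}$$
Suppose all the errors are sufficiently small. Since $h(\pm\frac14)>\pm\frac14$, each of the conditions $y_k\ge-\frac14$ and $y_k\ge\frac14$ persists once it holds. The first holds initially. The second can never hold, because $y_T=0$.

If $\chi(\xi_k)=1$ for some $k<T$, then $y_{k+1}\ge\frac14$. Hence every $\xi_k$ lies in $X_{1/10}$. The $\xi_k$ thus form a $\frac1{10}$-run that contains an epoch, and Lemma 15 gives (11).

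*Suspension.* The map $G$ is a composition of time-one maps of complete smooth time-dependent fields. It is therefore the return map of a smooth field $(1,Y_\theta)$ on $(\mathbb R/\mathbb Z)\times\mathbb R^{d-1}$, with $Y_\theta=0$ for $\theta$ near $0$.

Embed a sufficiently large solid torus of this space in $\mathbb R^d$, isometrically near $(0,p_*)$. Call the image of this point $o$. Push the field forward and extend it smoothly to a large ball $K$. The resulting drift $b$ equals a unit vector $\mathbf e$ on some ball $B(o,r_0)$.

*Proof of (L2).* Put $y=w=0$ in the epochs of Lemma 14. This gives closed pseudo-orbits of $G$. Follow the flow for one unit of time per step, and insert each error by a fixed smooth cutoff.

The resulting smooth loops have residual at most $C(\kappa/144)^n$ and duration at most $C(144/\kappa)^{2n}$. Their base points tend to $o$. Given $\delta$, take the least $n$ for which the residual bound is at most $\delta$, and delete the last $r_0$ units of time. This proves (L2) with $y_0=o$ and $y_1=o-r_0\mathbf e$.

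*Proof of (L1).* Let $\Omega^+$ be the closed $1$-neighbourhood of $\Omega$. On the cyclic cover, use the flow coordinates $(\theta,p)\mapsto\Phi_\theta(0,p)$ on the box $[-1,1]\times\Omega^+$. In these coordinates $b=\partial_\theta$, and the metric is comparable to the Euclidean one. By (1),
$$F\ge a(|v|-v_\theta)\quad\text{for some }a>0.\tag{12}$$

Consider a closed curve through $o$ with small action $S$. Starting from $(0,p_k)$ with $p_k\in\Omega$, initially $p_0=p_*$, follow the curve until it reaches the boundary of the box. If the displacement is $(\Delta\theta,\Delta p)$, this piece has action
$$S_k\ge a\bigl(\sqrt{\Delta\theta^2+|\Delta p|^2}-\Delta\theta\bigr).$$
For small $S$ this forces $\Delta\theta=1$ and $|\Delta p|^2\le CS_k$. The next piece starts at $p_{k+1}=G(p_k+\Delta p)$, which again lies in $\Omega$.

The final piece ends at $o$ inside the box, so it has $\Delta\theta=0$. By (12), its length is at most $CS$. If it is the only piece, the curve is too short to leave $B(o,r_0)$. Otherwise, replacing the last $p_k$ by $p_*$ gives a sequence as in (11) whose squared errors sum to at most $CS$. Hence $S\ge\eta'/C$, which proves (L1). ∎
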